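# Sharp Clustering Tolerances for Causal and Pragmatic Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal feature learning (CFL) and its pragmatic variant (PCFL) merge values of a cause that look alike in observational data. For both methods, exact observational ties mislead only on a set of measure zero, and Kinney and Watson (2020) conclude that the two are on equal footing in this respect. An implementation, however, merges values that are merely close. We ask whether the parity survives a tolerance $\varepsilon>0$. Suppose that the cause has $m$ values, that the mechanism is arbitrary subject to overlap and distinctness conditions, and that the distribution of a $w$-valued confounder is drawn uniformly. We show that the largest safe tolerance is of order $1/(m^3w)$ for CFL and $1/(m^2w\min\{m,\sqrt w\})$ for PCFL, up to powers of $\log m$. Thus PCFL is more robust until the confounder has about $m^2$ values. For an agent who only needs a nearly optimal intervention, the order is exactly $1/(m^2w)$.

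**Keywords:** Causal Feature Learning; Coarse-Graining; Confounding; Expected Utility; Anti-Concentration.

## 1. Introduction

Observations are usually cheaper than experiments. It is therefore attractive to group the values of a fine-grained cause by observation, and then to experiment once on each group. The risk is that a hidden confounder makes two values look alike when their effects differ.

Chalupka et al. (2015, 2016, 2017) justify this strategy, which they call *causal feature learning* (CFL), by a causal coarsening theorem: misleading ties occur only on a Lebesgue null set. Kinney and Watson (2020) introduce *pragmatic causal feature learning* (PCFL), which groups values by expected utility and seeks only to separate optimal interventions from the others. They prove a matching null-set theorem. Both algorithms, however, pass regression estimates to a clustering routine. They act on near-ties, about which neither theorem says anything.

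Several lines of work come close to this issue. Huang et al. (2025) extend the null-set theorem to binned continuous variables and prove that certain approximately regular partitions exist. Beckers et al. (2019) define what it is for a causal abstraction to be approximately correct. Neither paper bounds the probability that observational clustering makes a large causal error. The closest precedent in spirit is Uhler et al. (2013), who show that nearly unfaithful Gaussian distributions can occupy a large volume even though unfaithful ones are null (Meek, 1995). We know of no such quantitative result for either coarsening theorem.

We give upper and lower bounds for both theorems, matching up to logarithms simultaneously in the tolerance, the number of cause values and the number of confounder values. They show that PCFL has an advantage which measure zero cannot detect, and they locate the size of confounder at which it disappears.

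Sect. 2 recalls the two methods. Sect. 3 shows by example what a tolerance can do. Sect. 4 states the main results, and Sect. 5 converts them into a choice of tolerance. Sect. 6 discusses their limits. Proofs are in the appendices.

## 2. Causal and Pragmatic Feature Learning

Let $C$ be a cause with values $c_1,\dots,c_m$, let $E$ be a finite-valued effect, and let $Z$ be an unobserved common cause with values $z_1,\dots,z_w$, where $m,w\ge2$. An agent has utilities $u(c_j,e_i)\in[0,1]$. The *profile* of $c_j$ is the vector $f_j$ with entries
$$f_j(l)=\sum_i u(c_j,e_i)\,p(e_i\mid c_j,z_l).$$
Let $b_j$ be any positive multiple of the vector $(p(c_j\mid z_l))_l$. We call the profiles and the probabilities $p(c_j\mid z_l)$ the *mechanism*.

Write $\gamma_l=p(z_l)$ and $\langle h\rangle=\sum_l\gamma_lh(l)$. Products, quotients, absolute values and inequalities of vectors are coordinatewise. The expected utilities of observing $c_j$ and of setting $c_j$ by intervention are, respectively,
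$$O_j(\gamma)=\frac{\langle b_jf_j\rangle}{\langle b_j\rangle},\qquad V_j(\gamma)=\langle f_j\rangle .$$
A value is *optimal* if it maximizes $V_j$. PCFL uses two relations.

> **Observational Pragmatic Causal Equivalence:** $c_j\sim_{opc}c_k$ iff $O_j=O_k$.

> **Pragmatic Causal Equivalence:** $c_j\sim_{pc}c_k$ iff both values are optimal or neither is.

When $E$ is binary and $u$ is the indicator of $e_1$, the numbers $O_j$ and $V_j$ are the observational and interventional probabilities of $e_1$. CFL and PCFL then form the same observational groups. They differ in their target, since CFL must separate every pair with $V_j\ne V_k$.

**Proposition 1 (Kinney and Watson, 2020, Proposition 2).** *Fix $u$. The joint distributions of $(C,E,Z)$ for which some pair satisfies $c_j\sim_{opc}c_k$ and $c_j\not\sim_{pc}c_k$ have Lebesgue measure zero.*

Their proof, following Chalupka et al., holds the mechanism fixed and varies $\gamma$. We use the same setting. The mechanism is arbitrary, and $\gamma$ is uniform on the simplex.

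## 3. A Problem for Both Methods

Consider the following mechanism, and put $x=p(z_2)$.

| | $p(c\mid z_1)$ | $p(c\mid z_2)$ | $f(1)$ | $f(2)$ |
|---|---|---|---|---|
| $c_1$ | .2 | .2 | .3 | .9 |
| $c_2$ | .1 | .3 | 0 | .8 |
| $c_3$ | .7 | .5 | 0 | 0 |

Setting $c_1$ is always optimal, by a margin of at least $.1$. Yet
$$O_1-O_2=\frac{.3\,(1-2x)^2}{1+2x}.$$
An exact tie occurs only at $x=1/2$, but the two curves are tangent there, so a near-tie within $\varepsilon$ has probability of order $\sqrt\varepsilon$. At $\varepsilon=.01$ that probability is $\sqrt{241}/60\approx.26$. An agent who merges $c_1$ with $c_2$, and lets $c_2$ stand for the pair, misses the best intervention.

Some restriction on mechanisms is needed for any uniform bound. If two values are almost never observed together with $z_2$, then their effects at $z_2$ are almost invisible. We therefore fix $\kappa>1$ and assume the following.

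> **Overlap:** $0<p(c_j\mid z_l)\le\kappa\,p(c_j\mid z_{l'})$ for all $j,l,l'$.

This condition allows individual cause values to be arbitrarily rare.

## 4. Coarsening Theorems with a Tolerance

Fix a margin $\delta\in(0,1)$. An *$\varepsilon$-clustering* is a partition of the cause values such that $O_j$ varies by at most $\varepsilon$ in each cluster. We distinguish three events.

> **Causal Error:** some pair satisfies $|O_j-O_k|\le\varepsilon$ and $V_j-V_k\ge\delta$.

> **Pragmatic Error:** some such pair has $c_j$ optimal.

> **Decision Error:** there is an $\varepsilon$-clustering, and a representative of each cluster, such that every representative $c_k$ has $V_k\le\max_jV_j-\delta$.

The first two are the approximate versions of the failures excluded by Chalupka et al. and by Proposition 1. The third says that testing one value per cluster can cost the agent $\delta$. Each event implies the one listed before it.

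Let $F_{\rm caus}$, $F_{\rm prag}$ and $F_{\rm dec}$ be the suprema of their probabilities over all mechanisms that satisfy overlap and have pairwise distinct profiles. Distinctness makes the optimal value almost surely unique. Constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\kappa$ and $\delta$.

**Proposition 2.** *Let $L=\log(2+1/(w\varepsilon))$. There is an absolute constant $A$ such that, for all $m,w\ge2$ and $\varepsilon>0$,*
$$\begin{aligned}
\text{(a)}\quad F_{\rm dec}&\lesssim m\sqrt{w\varepsilon},\\
\text{(b)}\quad F_{\rm prag}&\lesssim m\sqrt{\min\{m,\sqrt w\}\,w\varepsilon}\;L^A,\\
\text{(c)}\quad F_{\rm caus}&\lesssim m^{3/2}\sqrt{w\varepsilon}\;L^A.
\end{aligned}$$
*Bounds (a) and (c) also hold when profiles may coincide.*

For CFL with a non-binary effect and distributions compared in the maximum norm, apply (c) to the indicator of each effect value and add the bounds.

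**Proposition 3.** *For every $\kappa>1$ there is $\delta_0>0$ such that, for all $\delta\le\delta_0$, $m\ge5$, $w\ge2$ and $\varepsilon>0$,*
$$\begin{aligned}
\text{(a)}\quad F_{\rm dec}&\gtrsim\min\{1,\ m\sqrt{w\varepsilon}\},\\
\text{(b)}\quad F_{\rm prag}&\gtrsim\min\Big\{1,\ m\sqrt{\min\{m,\sqrt w\}\,w\varepsilon}\Big\},\\
\text{(c)}\quad F_{\rm caus}&\gtrsim\min\{1,\ m^{3/2}\sqrt{w\varepsilon}\}.
\end{aligned}$$
*A binary effect with indicator utility suffices. If profiles may coincide, the lower bound (c) holds for pragmatic error too.*

Informally, the rates arise as follows. One tangent pair contributes $\sqrt{w\varepsilon}$. For a good decision it is enough to protect one nearly optimal value from its $m-1$ rivals. A causal error can involve any of about $m^2$ pairs, but algebraic curves cannot all be nearly tangent at different places, and this lowers $m^2$ to $m^{3/2}$.

The pragmatic case is harder because the optimal value moves with $\gamma$. The key fact (Lemma 4) is that optimality and tangency to a fixed rival require the profile to move in opposite directions. A large confounder weakens this obstruction, because $\gamma$ then concentrates and a rougher tangency suffices.

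## 5. Choosing a Tolerance

Fix a sufficiently small constant error probability, and call a tolerance *safe* if it meets this target for all the mechanisms above. Propositions 2 and 3 give the following table, in which the last two rows hold up to powers of $\log m$.

| Error to be avoided | Largest safe tolerance |
|---|---|
| Decision error | $1/(m^2w)$ |
| Pragmatic error (PCFL) | $1/(m^2w\min\{m,\sqrt w\})$ |
| Causal error (CFL) | $1/(m^3w)$ |

Up to logarithms, PCFL can therefore use a tolerance $\max\{1,m/\sqrt w\}$ times that of CFL.

The first row yields a guarantee for the whole procedure. Take $\varepsilon=c\eta^2/(m^2w)$, with $c=c(\kappa,\delta)$ small. Estimate each $O_j$ to within $\varepsilon/4$, and sort the estimates into bins of width $\varepsilon/2$. This produces an $\varepsilon$-clustering. With probability at least $1-\eta$ over $\gamma$, some cluster consists entirely of values within $\delta$ of optimal. An agent who learns each cluster's interventional utility and picks the best then loses less than $\delta$, however the interventions on clusters are implemented.

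## 6. Discussion and Conclusion

The parity between CFL and PCFL at tolerance zero conceals a polynomial difference at positive tolerance. The difference vanishes when $w$ reaches order $m^2$, or when many values share an optimal profile. The guarantee for the agent's decision survives in both cases.

These are worst-case results, and the safe tolerances are small. Clustering at such a tolerance saves experiments only when the observational utilities really are tightly bunched. We have not determined the logarithmic factors in Proposition 2(b,c), or the best dependence on $\kappa$ and $\delta$. Our rates are also specific to the uniform distribution of $\gamma$, and they concern only the coarsening of the cause.

## Appendix A: Proof of Proposition 2

### A.1 Tools and notation

We use three published results.

**(T1)** If $\nu$ is a probability measure with a log-concave density, $P$ is a polynomial of degree at most two, $s>0$ and $\lambda\ge1$, then
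$$\nu(|P|\ge16\lambda^2s)\le\nu(|P|\ge s)^\lambda .$$
This is the Comparison Lemma of Nazarov et al. (2003), with the remark closing their §1. See also Carbery and Wright (2001) for related small-ball bounds. Taking logarithms shows that, for nonconstant $P$,
$$16\eta\le T\ \text{ and }\ \nu(|P|\le T)\le\tfrac12\quad\Longrightarrow\quad \nu(|P|\le\eta)\le8\sqrt{\eta/T}\;\nu(|P|\le T).\tag{1}$$

**(T2)** A log-concave density on $\mathbb R^d$ with mean zero and identity covariance is at most $C_de^{-c_d\|x\|}$ (Fresen, 2013; Kim and Samworth, 2016).

**(T3)** Any $n$ algebraic plane curves of bounded degree, no two sharing a component, can be cut into $O(n^{3/2}\operatorname{polylog}n)$ arcs, any two of which meet at most once (Sharir and Zahl, 2017, Theorem 1.1).

Scale each $b_j$ into $[1,\kappa]^w$. Define the quadratic form
$$Q_{jk}(x)=(b_jf_j\cdot x)(b_k\cdot x)-(b_kf_k\cdot x)(b_j\cdot x).$$
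At every positive multiple $x$ of $\gamma$, we have $O_j-O_k=Q_{jk}(x)/((b_j\cdot x)(b_k\cdot x))$.

Given $j,k,\gamma$, put
$$y=O_k,\quad r_j=\frac{b_j}{\langle b_j\rangle},\quad r_k=\frac{b_k}{\langle b_k\rangle},\quad g_j=r_j(f_j-y),\quad g=r_k(f_k-y),\quad h=r_k-r_j .$$
Then $r_j,r_k\in[1/\kappa,\kappa]^w$ and $\langle g\rangle=0$. The form $\tilde Q=Q_{jk}/(\langle b_j\rangle\langle b_k\rangle)$ is given by $\tilde Q(v)=(g_j\cdot v)(r_k\cdot v)-(g\cdot v)(r_j\cdot v)$. Writing $v^\circ=v-(r_k\cdot v)\gamma$, direct calculation gives
$$\nabla\tilde Q(\gamma)=g_j-g+\tilde Q(\gamma)r_k,\qquad \tilde Q(v^\circ)=(g\cdot v)(h\cdot v),\qquad f_j-f_k=\frac{g_j-g}{r_j}+\frac{gh}{r_jr_k}.\tag{2}$$

**Lemma 1.** *If $V_j(\gamma)-V_k(\gamma)\ge\delta/4$, then $\sup_{|v|\le\gamma}|Q_{jk}(v)|\gtrsim1$.*

*Proof.* Call the supremum $N$. Polarization and the first identity in (2) give $\langle|g_j-g|\rangle\lesssim N$. If $N$ is below a small constant, the third identity gives $\langle gh/(r_jr_k)\rangle\ge\delta/8$. Since $g$ and $h$ are bounded, $\langle|g|\rangle,\langle|h|\rangle\gtrsim1$.

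Let $v$ run along the segment from $\gamma\operatorname{sgn}g$ to $\gamma\operatorname{sgn}h$. The affine function $g\cdot v$ equals $\langle|g|\rangle$ at one end, so its modulus is below $\langle|g|\rangle/6$ on at most $2/5$ of the segment. The same holds for $h$. Hence some $v$ has $|\tilde Q(v^\circ)|\gtrsim1$, and $|v^\circ|\le2\gamma$. ∎

### A.2 One pair of values, and part (a)

Write $\gamma=X/\sum_lX_l$, with $X_l$ independent standard exponentials. Partition $(0,\infty)$ into intervals of the form $[a,\,a+\frac\delta8\min\{a,1\})$. Condition on the *box*, that is, the product of such intervals, which contains $X$. Write $P_\square$ for the conditional law and $(a_l)$ for the lower corner of the box. Put
$$\pi=\frac{a}{\sum_la_l},\qquad x=\frac X{\sum_la_l},\qquad\Lambda^2=\sum_l\max\{a_l,1\}^2 .$$
Averaging over boxes gives $\mathbb E\Lambda^2\le3w$.

Under $P_\square$, the $X_l$ are independent and log-concave, with standard deviations $\gtrsim\min\{a_l,1\}$. By Cauchy–Schwarz, every vector $v$ satisfies
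$$\sum_l\pi_l|v_l|\lesssim\Lambda\operatorname{sd}_\square(v\cdot x).\tag{3}$$

On the box, $\pi\le x\le(1+\delta/8)\pi$, so $|V_j(\gamma)-V_j(\pi)|\le\delta/8$. Call $(j,k)$ *separated* if $V_j(\pi)-V_k(\pi)\ge\delta/2$. A separated pair has gap at least $\delta/4$ throughout the box. A pair with gap at least $3\delta/4$ somewhere in the box is separated. Also, $|O_j-O_k|\le\varepsilon$ implies $|Q_{jk}(x)|\le\bar\varepsilon:=4\kappa^2\varepsilon$.

Fix a separated pair. The four linear forms in $Q_{jk}$ span a space of dimension $d\le4$. Centering and orthonormalizing a basis gives a log-concave vector $Y\in\mathbb R^d$ with mean zero and identity covariance. Diagonalize $Q_{jk}$ orthogonally as a quadratic form in $(1,Y)$:
$$Q_{jk}=\sum_{i=1}^{d+1}\lambda_iU_i^2,\qquad|\lambda_1|\ge|\lambda_2|\ge\cdots .$$
The $U_i$ are affine functions of $x$, orthonormal in $L^2(P_\square)$.

Since $Q_{jk}$ is homogeneous, the same identity holds with each $U_i$ replaced by its linear part. By (3), these linear parts are $O(\Lambda)$ on $\{|v|\le\pi\}$. Lemma 1, applied at $\pi$, gives $|\lambda_1|\gtrsim\Lambda^{-2}$. With $\theta_{jk}=\Lambda\sqrt{|\lambda_2|}$, we also obtain
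$$Q_{jk}=\pm\ell^2+R,\qquad |R(v)|\lesssim\theta_{jk}^2\ \text{ for }|v|\le\pi,\tag{4}$$
where $\ell$ is a linear form and $R$ is a quadratic form.

**Lemma 2.** *For a separated pair, $P_\square(|Q_{jk}|\le\bar\varepsilon)\lesssim\Lambda\sqrt\varepsilon$. If $0<\theta\le\min\{\theta_{jk},1\}$, the same probability is $\lesssim\Lambda^2\varepsilon\theta^{-1}\log(2+1/\varepsilon)$.*

*Proof.* Let $T$ be independent and uniform on $[1,2]$. By (T2), $T(1,Y)$ has density $O(e^{-c\|\cdot\|})$. So does its rotation $TU$, whose density at $(s_i)$ is therefore $O(\prod_ie^{-c'|s_i|})$. Our event implies $|\sum_i\lambda_i(TU_i)^2|\le4\bar\varepsilon$.

For $\lambda\ne0$, real $\beta$ and $\eta>0$, we have the elementary bound
$$\big|\{s:|\lambda s^2+\beta|\le\eta\}\big|\lesssim\frac{\eta}{\sqrt{|\lambda|(\eta+|\beta|)}}\le\sqrt{\eta/|\lambda|}.\tag{5}$$
Integrating first over $s_1$ proves the first claim.

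For the second, put $\lambda=\theta^2/\Lambda^2\le\min\{|\lambda_2|,1\}$. After the integration over $s_1$, the integral over $s_2$ is at most a constant times
$$\Lambda\varepsilon\int e^{-c'|s|}\big(\varepsilon+|\lambda_2s^2+\beta|\big)^{-1/2}ds,$$
where $\beta$ depends on the other coordinates. Split the integral according to the dyadic size of $\varepsilon+|\lambda_2s^2+\beta|$. By (5), each size between $\varepsilon$ and $\lambda$ contributes $O(\lambda^{-1/2})$. All larger sizes together also contribute $O(\lambda^{-1/2})$. ∎

*Proof of (a).* In each box, choose $j$ optimal at $\pi$. It is within $\delta/4$ of optimal throughout the box. Under a decision error, the representative $c_k$ of its cluster has $|O_j-O_k|\le\varepsilon$, and $(j,k)$ is separated. Lemma 2 and a union bound over $k$ give probability $\lesssim m\sqrt\varepsilon\,\mathbb E\Lambda\lesssim m\sqrt{w\varepsilon}$. ∎

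### A.3 Tangency with an optimal value, and part (b)

Let $K=K(\kappa,\delta)$ be a large constant. Define $W_k(\theta)$ as the set of $\gamma$ for which there exist an optimal $c_j$, a number $\alpha\in[1/K,K]$ and a vector $\rho\in[1/K,K]^w$ such that
$$\langle|s|\rangle\ge1/K,\qquad\langle|\rho q-s|\rangle\le K\theta,\qquad\langle|\rho-1+\alpha s|\rangle\le K\theta,\tag{6}$$
where $y=O_k(\gamma)$, $s=f_k-y$ and $q=f_j-y$. This definition does not refer to a box.

**Lemma 3.** *There are constants $K$ and $\theta_0\in(0,1)$ with the following property. Let $(j,k)$ be separated, with $\theta_{jk}\le\theta\le\theta_0$ and $\theta>0$. If $c_j$ is optimal at a point of the box where $|Q_{jk}(x)|\le\theta^2$, then $\gamma\in W_k(\theta)$.*

*Proof.* By (4), $|\ell(\gamma)|\lesssim\theta$. Since $Q_{jk}$ and $R$ are bounded on $\{|v|\le\gamma\}$, so is $\ell$. Hence $\langle|\nabla\tilde Q(\gamma)|\rangle\lesssim\theta$, and (2) gives $\langle|g_j-g|\rangle\lesssim\theta$. For small $\theta_0$, it follows that
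$$\langle gh/(r_jr_k)\rangle\ge\delta/8,\qquad\langle|g|\rangle\gtrsim1.\tag{7}$$
Set
$$v_0=\gamma\operatorname{sgn}g,\qquad\alpha=\frac{h\cdot v_0}{\langle|g|\rangle},\qquad e=h-\alpha g,\qquad v_1=\gamma\operatorname{sgn}e-\frac{\langle g\operatorname{sgn}e\rangle}{\langle|g|\rangle}v_0 .$$
Then $|\alpha|\lesssim1$, $e\cdot v_0=g\cdot v_1=0$, $e\cdot v_1=\langle|e|\rangle$ and $|v_1|\le2\gamma$.

Take $v=\theta v_0\mp v_1$, with the sign opposite to that in (4). By (4) and (2),
$$-O(\theta^2)\le\pm\tilde Q(v^\circ)=\pm\alpha\theta^2\langle|g|\rangle^2-\theta\langle|g|\rangle\langle|e|\rangle .$$
Thus $\langle|e|\rangle\lesssim\theta$. Substituting $h=\alpha g+e$ in (7) now gives $\alpha\gtrsim1$.

Finally, put $\rho=r_j/r_k$. The identities $g=r_ks$, $g_j-g=r_k(\rho q-s)$ and $e=-r_k(\rho-1+\alpha s)$ give (6). ∎

**Lemma 4.** *$P(W_k(\theta))\lesssim\theta\sqrt w$, uniformly in $m$.*

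*Proof.* Since $\langle b_ks\rangle=0$, (6) shows that the positive and negative parts of $s$ both have mean at least $c_0=1/(K(1+\kappa))$.

Cover $[0,1]$ by $O(1)$ intervals $[y_0,y_0+\omega]$, where $\omega$ is a constant small in terms of $K$ and $c_0$. It suffices to treat the points of $W_k(\theta)$ with $y$ in one such interval. Put $S=\{l:f_k(l)>y_0\}$. At these points, $s\ge-\omega$ on $S$ and $s\le0$ off $S$. Therefore
$$\langle s1_S\rangle\ge c_0/2,\qquad\langle s1_{S^c}\rangle\le-c_0/2,\qquad \sigma:=\gamma(S)\in[c_0/2,\,1-c_0/2].$$

Take two such points $\gamma,\gamma'$ that have the same conditional distributions on $S$ and on $S^c$, with $\sigma<\sigma'$. Use primes for the data at $\gamma'$. We claim that $\sigma'-\sigma\lesssim\theta$.

First, put $\Delta=y'-y$. Using $\langle b_ks\rangle=0$,
$$\Delta\,\langle b_k\rangle'=\langle b_ks\rangle'=-\frac{\sigma'-\sigma}{\sigma(1-\sigma)}\langle b_ks1_{S^c}\rangle .$$
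Hence $\sigma'-\sigma\lesssim\Delta\le\omega$.

Next, put $d=f_{j'}-f_j$. Optimality gives $\langle d\rangle\le0\le\langle d\rangle'$. Passing from $\gamma$ to $\gamma'$ only increases the weight of $S$ relative to $S^c$, so
$$\langle d1_S\rangle\ge0\ge\langle d1_{S^c}\rangle.\tag{8}$$

Write $\approx$ for equality up to a vector whose modulus has mean $O(\theta)$. The weights $\gamma$ and $\gamma'$ are comparable, so either may be used. By (6), $q-s\approx\alpha qs$ and $q'-s'\approx\alpha'q's'$. Subtract these, and substitute $q'=q+d-\Delta$ and $s'=s-\Delta$:
$$(1-\alpha's')d\approx(\alpha'-\alpha)qs-\alpha'\Delta(q+s-\Delta).$$
Using (6) again,
$$d\approx(\alpha'-\alpha)\frac{s^2}{\rho\rho'}-\alpha'\Delta\,\psi,\qquad\psi=\frac{s/\rho+s-\Delta}{\rho'}.\tag{9}$$
For small $\omega$, we have $\langle\psi1_S\rangle\ge c_0/K-O(\omega)\gtrsim1$ and $\langle\psi1_{S^c}\rangle\le-c_0/(2K)$.

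If $\alpha'\le\alpha$, sum (9) against $\gamma$ over $S$. By (8), $0\le-c\Delta+O(\theta)$ for a constant $c>0$. If $\alpha'\ge\alpha$, sum over $S^c$ instead, obtaining $0\ge c\Delta-O(\theta)$. In both cases $\Delta\lesssim\theta$, which proves the claim.

The variable $\sigma$ is independent of the two conditional distributions and has the law $\mathrm{Beta}(|S|,w-|S|)$. Its density at $\sigma$ is $(w-1)P(\mathrm{Bin}(w-2,\sigma)=|S|-1)$, which is $O(\sqrt w)$ on $[c_0/2,1-c_0/2]$. The lemma follows. ∎

*Proof of (b).* Since $F_{\rm prag}\le F_{\rm caus}$, and (c) is proved independently below, it suffices to show that $F_{\rm prag}\lesssim mw^{3/4}\sqrt\varepsilon\,L^{3/2}$. We may assume that $mw^{3/4}\sqrt\varepsilon$ is below a small constant. Then $1/\varepsilon\le(w\varepsilon)^{-3}$, so $\log(2+1/\varepsilon)\lesssim L$.

Let $D_j$ be the part of the box where $c_j$ is optimal. These sets are convex. They overlap only in null sets, because profiles are distinct. A pragmatic error requires $x\in D_j$ and $|Q_{jk}(x)|\le\bar\varepsilon$ for some separated pair. We group these pairs by $\theta_{jk}$.

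Put $\theta_{\min}=4\sqrt{\bar\varepsilon}\le\theta_0$. By Lemmas 3 and 4, pairs with $\theta_{jk}\le\theta_{\min}$ contribute $O(m\sqrt{w\varepsilon})$ in total. By Lemma 2, pairs with $\theta_{jk}>\theta_0/2$ contribute $O(m^2w\varepsilon L)=O(m\sqrt{w\varepsilon}\,L)$.

Every other pair has $\theta/2<\theta_{jk}\le\theta$ for one of $O(L)$ values $\theta=2^i\theta_{\min}\le\theta_0$. Fix such a $\theta$. Summing over the pairs at this scale, Lemmas 3 and 4 give
$$\sum_{(j,k)}P_\square(D_j\cap\{|Q_{jk}|\le\theta^2\})\le\Omega:=\sum_kP_\square(W_k(\theta)),\qquad\mathbb E\Omega\lesssim m\theta\sqrt w.\tag{10}$$

Ignore any $D_j$ of probability zero. Call a pair *central* if $P_\square(|Q_{jk}|\le\theta^2\mid D_j)>1/2$. For non-central pairs, apply (1) to the log-concave law $P_\square(\,\cdot\mid D_j)$. By (10), their total contribution is $\lesssim(\sqrt\varepsilon/\theta)\,\mathbb E\Omega\lesssim m\sqrt{w\varepsilon}$.

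Let $N_j$ be the number of central pairs $(j,k)$. By (10), $\sum_jP_\square(D_j)N_j\le2\Omega$. By Lemma 2, each pair contributes at most $\chi=O(\Lambda^2\varepsilon L/\theta)$. Within the box, the central pairs therefore contribute at most
$$\sum_j\min\{P_\square(D_j),\,N_j\chi\}\le\sum_j\sqrt{P_\square(D_j)N_j\chi}\le\sqrt{2m\Omega\chi}.$$
By Cauchy–Schwarz, the average over boxes is at most
$$\sqrt{2m\,\mathbb E\Omega\,\mathbb E\chi}\lesssim\sqrt{m\cdot m\theta\sqrt w\cdot w\varepsilon L/\theta}=mw^{3/4}\sqrt{\varepsilon L}.$$
Summing over the scales completes the proof. ∎

### A.4 All pairs, and part (c)

We restrict to a random curve by Gaussian rotation, as in Kane (2011). We then turn near-tangencies into pairs of nearby crossings and count these by random sampling. This way of counting comes from work on circle tangencies (Wolff, 2000; Pramanik et al., 2022).

**Step 1: a random curve.** Let $\zeta_l,\zeta_l'\in\mathbb R^2$ be independent $N(0,I/2)$ vectors, and put
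$$X_l(t)=\|\zeta_l\cos t+\zeta_l'\sin t\|^2 .$$
This process is stationary, and $X=X(0)$ has independent standard exponential coordinates. The event $w/2\le\sum_lX_l\le2w$ has probability $\gtrsim1$ and is independent of $\gamma$. Fix $\zeta$ in this event, and suppose that $(j,k)$ witnesses a causal error. Write $Q=Q_{jk}$.

At $t=0$, the first derivative of $Q(X(t))$ is a linear form in $\zeta'$. The second derivative is a quadratic form in $\zeta'$ plus a constant. At $\zeta'_l=\varphi_l\zeta_l$, these two forms equal
$$2\nabla Q(X)\cdot(\varphi X)\qquad\text{and}\qquad8Q(\varphi X)+2\nabla Q(X)\cdot(\varphi^2X).$$
Lemma 1 provides $\varphi\in[-1,1]^w$ with $|Q(\varphi X)|\gtrsim w^2$. Hence either the quadratic form at $\varphi\zeta$, or the linear form at $\varphi^2\zeta$, has modulus $\gtrsim w^2$. Both vectors have squared length at most $2w$. So either the quadratic form has an eigenvalue of modulus $\gtrsim w$, or the linear form has norm $\gtrsim w^{3/2}$.

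Condition on the coordinates of $\zeta'$ orthogonal to the relevant direction. By (5), or the boundedness of the Gaussian density in the linear case, one of the two derivatives has modulus at least $\tau=cw$ with probability at least $3/4$, for a small constant $c$. Also, $\|\zeta'\|^2\le8w$ with probability at least $7/8$.

Put $H_{jk}(t)=Q_{jk}(X(t))/\tau$. If $\|\zeta\|^2+\|\zeta'\|^2>10w$, let $G$ be empty. Otherwise, let $G$ be the set of $t\in[0,1]$ at which some pair satisfies
$$|O_j-O_k|\le\varepsilon\quad\text{and}\quad\max\{|H_{jk}'|,|H_{jk}''|\}\ge1 .$$
By the preceding argument and stationarity, the probability of causal error is $\lesssim\mathbb E|G|$.

Put $\eta=100\kappa^2w^2\varepsilon/\tau\asymp w\varepsilon$. When $G$ is nonempty, $\sum_lX_l(t)\le10w$ for all $t$, and so
$$|H_{jk}(t)|\le(\eta/\varepsilon)\,|O_j-O_k|\quad\text{for all }t.\tag{11}$$
We may assume that $m^3\eta$ is below a small constant. In particular, $\log m\lesssim L$.

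**Step 2: discarding easy cases.** Let $\lambda$ be a large constant times $L$. Consider the pairs for which the median of $|H_{jk}(0)|$ exceeds $m/\lambda^2$. By (1) and (11), they contribute $O(m^2\lambda\sqrt{\eta/m})=O(m^{3/2}\sqrt\eta\,L)$ to $\mathbb E|G|$. Discard them.

For every other pair and every fixed $t$, (T1) gives $P(|H_{jk}(t)|>16m)\le2^{-\lambda}$. Each $H_{jk}$ is a trigonometric polynomial of degree at most four, so its coefficients are controlled by its values at nine equally spaced points. Outside an event of probability $9m^22^{-\lambda}\le\sqrt\eta$, all remaining pairs therefore satisfy $\sup_t|H_{jk}'''|\lesssim m$. Fix $(\zeta,\zeta')$ outside this event.

Each $H_{jk}$ has $O(1)$ intervals of monotonicity in $[0,1]$. Hence
$$\big|\{t\in[0,1]:|H_{jk}|\le\eta,\ |H_{jk}'|>\theta\}\big|\lesssim\eta/\theta.\tag{12}$$
Witnesses with $|H_{jk}'|>\sqrt{m\eta}$ thus contribute $O(m^{3/2}\sqrt\eta)$ in total.

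**Step 3: near-tangencies.** Consider the $O(\log m)$ scales $\theta=2^i\sqrt\eta\le2\sqrt{m\eta}$, $i\ge0$. Let $G_\theta$ consist of the times with a remaining witness satisfying $\theta/2<|H_{jk}'|\le\theta$, where the lower bound is dropped for $i=0$.

Cover $[0,1]$ by consecutive intervals $J$ of length $\theta$. Let $N_J$ count the unordered pairs that are such a witness somewhere in $J$. Put $p=\eta/\theta^2=4^{-i}\ge1/(4m)$. By (12) and $|J|=\theta$,
$$|G_\theta|\lesssim\frac\eta\theta\sum_J\min\{N_J,1/p\}.\tag{13}$$

At a witnessed time $t$ we have $|H_{jk}'|<1$, so we can order the pair to make $H_{jk}''(t)\ge1$. Since $m\theta\le2\sqrt{m^3\eta}$ is small, $H_{jk}''\ge1/2$ on $[t-10\theta,t+10\theta]$. Taylor's theorem gives
$$H_{jk}(t\pm10\theta)\ge-\eta-10\theta^2+25\theta^2>2\eta .$$
By (11), $O_j-O_k>2\varepsilon$ at both endpoints, whereas $O_j-O_k\le\varepsilon$ at $t$. So the graphs of $O_j-2\varepsilon$ and $O_k$ are distinct and meet twice within $10\theta$ of $J$.

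Now retain each cause value independently with probability $p$, and let $n$ be the number retained. In the coordinate $\tan t$, each $O_j$ is a ratio of quadratics. The graphs of the retained $O_j$ and $O_j-2\varepsilon$ thus lie on at most $2n$ distinct irreducible curves of degree at most three. Apply (T3) to these curves.

Every $J$ with a surviving witness pair needs a cut within $10\theta$ of it, and each cut serves $O(1)$ intervals. Since $pm\ge1/4$, we have $\mathbb En^{3/2}\lesssim(pm)^{3/2}$. The expected number of such $J$ is therefore $O((pm)^{3/2}\operatorname{polylog}m)$.

Conversely, choose $N=\min\{N_J,1/p\}$ witness pairs for $J$. The number that survive has mean $Np^2$ and second moment at most $Np^2+N^2p^3\le2Np^2$. At least one survives with probability at least $Np^2/2$. Hence
$$\sum_J\min\{N_J,1/p\}\lesssim p^{-1/2}m^{3/2}\operatorname{polylog}m .$$
By (13), $|G_\theta|\lesssim m^{3/2}\sqrt\eta\operatorname{polylog}m$. Summing over the scales proves (c). ∎

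## Appendix B: Proof of Proposition 3

Fix $\alpha\in(0,1/3]$ with $(1+\alpha)/(1-\alpha)<\kappa$. We construct at most $m-1$ values, with profiles in $[-2,2]$ and errors of margin at least $\alpha/4$. Their weight vectors will be close to $1$ or to $1\pm\alpha t$, for a function $t$ on the states with $|t|\le1$.

To complete the mechanism, let $p(c_j\mid z_l)=b_j(l)/(K'm)$ for a large constant $K'$. Share the remaining probability equally among filler values with distinct constant profiles in $[-2,-1.9]$. Overlap then holds. Finally, apply $f\mapsto(f+2)/4$ and read the result as $p(e_1\mid c_j,z_l)$. This gives $\delta_0=\alpha/16$.

Each construction has a spacing $\rho$ proportional to $\sqrt\varepsilon$. Error events grow with $\varepsilon$, so we may decrease $\varepsilon$ until $m\rho\le c/\sqrt w$, for a small constant $c$. It then suffices to obtain error probability $\gtrsim m\rho\sqrt w$.

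### B.1 Parts (a) and (c)

Let $t=1$ on $\lfloor w/2\rfloor$ states and $t=-1$ on the rest, and put $\xi=\langle t\rangle$. By Stirling's formula for the Beta density, $\xi$ has density $\gtrsim\sqrt w$ on $|\xi|\le c/\sqrt w$.

Take $N=1$ for (a) and $N=\lfloor m/2\rfloor$ for (c), and let $\rho=\sqrt{N\varepsilon}$. Introduce $N$ good values with $b=1$ and $f=t-i\varepsilon$, for $0\le i<N$. They have $O=V=\xi-i\varepsilon$.

Introduce also $m-N-1\ge m/4$ decoys, indexed by $a=0,\rho,2\rho,\dots$, with
$$b=1+\alpha(t-a),\qquad f=a+\frac{t-a}{b}=t-\frac{\alpha(t-a)^2}{1+\alpha(t-a)}\le t-\frac\alpha2 .$$
A decoy has
$$O=\xi-\frac{\alpha(\xi-a)^2}{1+\alpha(\xi-a)} .$$
If $|\xi-a|\le\rho/2$, then $0\le\xi-O\le N\varepsilon/2$. The decoy is then observationally within $\varepsilon$ of a good value whose interventional utility is larger by at least $\alpha/4$. The union of these events has probability $\gtrsim m\rho\sqrt w$. This proves (c).

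When $N=1$, cluster the decoy with the only good value and choose the decoy as representative. This proves (a).

For coinciding profiles, give the good values $f=t$ and $b=1-i\varepsilon t$ instead. All are now optimal. Their observational utilities $(\xi-i\varepsilon)/(1-i\varepsilon\xi)$ descend from $\xi$ in steps between $\varepsilon/2$ and $2\varepsilon$. The same events are therefore pragmatic errors. ∎

### B.2 Part (b)

**Coordinates.** For $w\ge3$, let $t=1$ on $\lfloor w/3\rfloor$ states, $t=-1$ on as many others, and $t=0$ on the rest. Put
$$v=\gamma(t=0),\qquad\bar v=\mathbb Ev\in[1/3,3/5],\qquad\xi=\frac{\langle t\rangle}{1-v}.$$
The variables $v$ and $(1+\xi)/2$ are independent and Beta distributed. The densities of $v$ and $\xi$ are $\gtrsim\sqrt w$ within $c/\sqrt w$ of $\bar v$ and $0$, respectively. For a function $h$ of $t$, write
$$[h]_\xi=\tfrac{1+\xi}2h(1)+\tfrac{1-\xi}2h(-1),\qquad\text{so that}\qquad\langle h\rangle=(1-v)[h]_\xi+vh(0).$$

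Set
$$n=\min\{\lfloor\sqrt w\rfloor,\lfloor(m-1)/4\rfloor\},\qquad\rho=c_1\sqrt{n\varepsilon},\qquad\ell=n\rho .$$
Here $c_1$ is a small constant, and $c$ is taken small in terms of $c_1$. Note that $\ell^2\le\ell/\sqrt w\le\rho$.

Form $\lfloor(m-1)/(4n)\rfloor$ groups, with anchors $a=0,2\ell,4\ell,\dots$. The group with anchor $a$ has the $n$ grid points $s=a,a+\rho,\dots,a+(n-1)\rho$. There are $\gtrsim m$ grid points, all in $[0,m\rho/2]$. Each group will contain $3n+1\le4n$ cause values.

**Decoys.** For $t=\pm1$, let $F_s(t)=t+\alpha+st-s^2/2$. Define $\lambda_a$ by $\lambda_a[(t-a)/F_a]_a=1$. It is smooth in $a$, with $\lambda_0=1-\alpha^2$. Put
$$g_a(\pm1)=\lambda_a(\pm1-a),\qquad g_a(0)=0 .$$
The group's decoys have $b=1$ and profiles $g_a+i\varepsilon$, for integers $|i|\le n$. If two decoys coincide, keep only one.

**Good values.** For a grid point $s$ in the group of $a$, define
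$$y=(1-\bar v)\lambda_a(s-a),\quad M=\Big[\frac{g_a-y}{F_s-y}\Big]_s,\quad\beta=1+\frac{(1-\bar v)(1-M)}{\bar v},\quad\varphi_s=y\Big(1-\frac1\beta\Big).$$
These are smooth in $s$, with uniformly bounded derivatives. At $s=a$ we have $y=0$ and $M=\beta=1$. Hence $y$, $M-1$, $\beta-1$ and $\partial_s\varphi_s$ are $O(\ell)$, and $\varphi_s=O(\ell^2)$. Different groups are at least $\ell$ apart, so any two grid points satisfy
$$|\varphi_s-\varphi_{s'}|\lesssim\ell\,|s-s'|.\tag{14}$$
The good value indexed by $s$ is defined by
$$f_s(0)=\varphi_s,\qquad b_s(0)=\beta,$$
$$f_s(t)=F_s(t)-\frac{\bar v\varphi_s}{1-\bar v},\qquad b_s(t)=\frac{g_a(t)-y}{f_s(t)-y}\qquad(t=\pm1).$$
The vector $b_s$ is close to $1-\alpha t$. The profiles are distinct, since $f_s(1)-f_s(-1)=2+2s$. In every state,
$$b_s(f_s-y)=g_a-y.\tag{15}$$

For $w=2$, use one state for each of $t=\pm1$. Then $n=1$ and $s=a$, and the argument applies with $v=\bar v=y=\varphi_s=0$ and $M=\beta=1$.

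**Which value is optimal.** Consider the event that $|v-\bar v|\le c/\sqrt w$ and that $\xi$ is within $\rho/2$ of some grid point $s_0$. It has probability $\gtrsim m\rho\sqrt w$. We have
$$V_s=(1-v)\Big(\xi+\alpha+\frac{\xi^2}2-\frac{(\xi-s)^2}2\Big)+\varphi_s\frac{v-\bar v}{1-\bar v}.$$
On our event, every good value beats every decoy and filler by at least $\alpha/4$. Let $s$ index the optimal value, and let $a$ be its anchor. Comparing $V_s$ with $V_{s_0}$, and using (14) and $\ell/\sqrt w\le\rho$, gives
$$(\xi-s)^2\le\rho^2/4+O(\rho\,|s-s_0|).$$
Therefore $|\xi-s|\lesssim\rho$.

**The optimal value is close to a decoy.** First,
$$\langle g_a\rangle-y=\lambda_a\big((1-v)(\xi-s)+(\bar v-v)(s-a)\big)=O(\rho).$$
Second, $[b_s]_\xi=M+O(|\xi-s|+\ell^2)=M+O(\rho)$ and $(1-\bar v)M+\bar v\beta=1$. Thus
$$\langle b_s\rangle=1+(v-\bar v)(\beta-M)+O(\rho)=1+O(\rho).$$
Averaging (15) now gives
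$$O_s-\langle g_a\rangle=(\langle g_a\rangle-y)\Big(\frac1{\langle b_s\rangle}-1\Big)=O(\rho^2).$$
The implied constant depends only on $\alpha$, so for small $c_1$ this difference has modulus at most $n\varepsilon$. The group's decoys have observational utilities $\langle g_a\rangle+i\varepsilon$ for all $|i|\le n$. One of them is therefore within $\varepsilon$ of $O_s$, which is a pragmatic error. Since $n\asymp\min\{m,\sqrt w\}$, this proves (b). ∎
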